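\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Worst-Case Limits of Total Variation Decoding in Group Testing with Sparse Clustered Infections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contact graph can reduce the number of pooled tests needed to find $K$ infected individuals among $n$. Li, Chai and Zhang proposed to use it by minimizing sparsity plus graph total variation. We determine how far their guarantee can be improved when the pooling design and the regularization weight are both tailored to the graph. We consider noiseless non-adaptive tests, $K\to\infty$ infections in $o(K)$ clusters, and graphs of maximum degree at most $d$, where $Kd=n^{o(1)}$. For $d\geq\log^4 n$, we prove that $(1/3+o(1))K\log_2 n$ tests are necessary and sufficient to make the infected set the unique minimizer with high probability, in the worst case over graphs and infected sets. Total variation thus saves a factor of exactly three over testing without the graph, although an unrestricted decoder needs only $o(K\log n)$ tests. For a single cluster and the best tie-breaking rule, the constant is $1/4$. Both lower bounds also hold for a uniformly random connected infected set if $d\geq K^3\log n$. Finally, we construct a design under which the convex relaxation, with a suitable weight, recovers a single cluster from $O(d(K\log(Kd)+\log n))$ tests. Hence some growth of the degree is needed for the lower bounds.
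\end{abstract}

\begin{IEEEkeywords}
Non-adaptive group testing, contact graph, graph total variation, sharp threshold, hypergraph containers.
\end{IEEEkeywords}

\section{Introduction}
Early in an outbreak, few individuals are infected and tests are scarce. Group testing, introduced by Dorfman~\cite{dorfman}, saves tests by pooling samples, and its non-adaptive version fixes all pools in advance~\cite{survey}. When the infected set is a uniformly random $K$-subset of $n$ individuals, the optimal number of non-adaptive tests is known to first order~\cite{coja,bay}. For $K=n^{o(1)}$, it equals $(1+o(1))K\log_2 n$, and it is attained by choosing the smallest set that explains the outcomes.

Infections spread through contacts, and several studies have used the resulting dependencies. Nikolopoulos et al.~\cite{niko} considered known communities. Gonen et al.~\cite{gonen} studied zero-error recovery within an arbitrary set system, and Nikpey et al.~\cite{nikpey} placed a distribution on such a system. Lau et al.~\cite{lau} bounded the number of tests for approximate recovery under restricted priors, and derived integer and linear programming decoders from an Ising prior.

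The work closest to ours is that of Li, Chai and Zhang~\cite{li}. In their model, the infected set has at most $k$ connected components in a known contact graph. They construct pools by optimal transport, and decode by minimizing a weighted sum of the size and the edge boundary of a set. Under the Bernoulli design, they proved that this decoder succeeds with $O(K\log(n/K))$ tests. In the sparse regime considered here, their bound is at best $(e\log 2+o(1))K\log_2 n\approx1.88K\log_2 n$. It therefore leaves open whether total variation reduces the number of tests, and how much a graph-aware design can add.

Limitations of related regularizers are known in compressed sensing. Cai and Xu~\cite{cai} proved a lower bound for total variation on a path, and Oymak et al.~\cite{oymak} proved lower bounds for sums of norms. These results concern generic linear measurements, such as Gaussian ones. We are not aware of an earlier lower bound specific to total variation decoding of group tests that allows the pools to depend on the graph.

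In this paper, we find the worst-case threshold of this decoder over all pooling designs. The obstruction comes from triangles. Three leaves of an infection tree contribute three edges to the infected set, and so does a triangle of healthy individuals elsewhere in the graph. If their degree sums agree, the objective cannot distinguish them. A graph may contain $n^{1+o(1)}$ triangles, and excluding every choice of $K/3$ of them suggests a cost of $(K/3)\log_2 n$ tests. The main difficulty is that the designer sees the graph, and could try to give its triangles a signature that is cheap to detect. We prove that there are graphs of polylogarithmic degree on which this is impossible.

Our contributions are as follows. They concern noiseless tests and graphs of maximum degree at most $d$, with $K\to\infty$, $k=o(K)$ and $Kd=n^{o(1)}$.
\begin{itemize}
\item For $d\geq\log^4 n$, we construct graphs on which every design and every regularization weight need $(1/3-o(1))K\log_2 n$ tests to make a worst-case connected infected set the unique minimizer. On similar graphs, $(1/4-o(1))K\log_2 n$ tests are needed to make it a minimizer at all, or to recover it by rounding the convex relaxation at $1/2$. For $d\geq K^3\log n$, these bounds also hold under the uniform prior of~\cite{li} with $k=1$.
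\item We give a design that attains the constant $1/3$ on every graph, using a large regularization weight. For $k=1$, a variant attains $1/4$ when ties are broken in favor of connected sets. In contrast, an unrestricted decoder needs only $o(K\log n)$ tests.
\item We give a design under which the convex relaxation recovers a connected infected set from $O(a(K\log(Kd)+\log n))$ tests, provided that the graph has an orientation with out-degrees at most $a$ and the weight exceeds $a$. The relaxation is the algorithm used in the experiments of~\cite{li}, where it has no recovery guarantee.
\end{itemize}

\noindent\textit{Notations:} We write $\log$ for the natural logarithm and $[q]=\{1,\ldots,q\}$. For a vertex set $\cS$, its indicator vector is $\mathbf 1_{\cS}$, its edge boundary is $\partial\cS$, and the number of edges inside it is $e(\cS)$. ``With high probability'' means with probability $1-o(1)$. In the upper bounds, this is uniform over graphs and infected sets.

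\section{Problem Formulation}
\subsection{Network and Infection Model}
Let $\mathbb G(n,d)$ be the class of connected graphs $\cG=(\cV,\mathcal E)$ with at most $n$ vertices and maximum degree at most $d$, where $d\geq2$. As in~\cite{li}, the infected set $\cI$ belongs to the family $\cF_{K,k}$ of $K$-subsets of $\cV$ that induce at most $k$ connected components. Unless stated otherwise, $n\to\infty$ and
\begin{equation}\label{eq:regime}
K\to\infty,\qquad k=o(K),\qquad \log(Kd)=o(\log n).
\end{equation}

\subsection{Group Testing Model}
The rows of a matrix $M\in\{0,1\}^{m\times|\cV|}$ specify $m$ pools. For $\cS\subseteq\cV$, the vector $y(\cS)\in\{0,1\}^m$ records which pools meet $\cS$, and the decoder observes $y=y(\cI)$. For a weight $\gamma>0$, define the norm $\Phi(z)=\gamma\|z\|_1+\sum_{(u,v)\in\mathcal E}|z_u-z_v|$. On sets, it takes the form
\begin{equation}\label{eq:phi}
\Phi(\cS)=\Phi(\mathbf 1_{\cS})=\gamma|\cS|+|\partial\cS|=\sum_{v\in\cS}(\gamma+\deg v)-2e(\cS).
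\end{equation}
The total variation decoder of~\cite{li} solves
\begin{equation}\label{eq:ip}
\min_{\cS\subseteq\cV}\ \Phi(\cS)\quad\mathrm{s.t.}\quad y(\cS)=y.
\end{equation}
Its convex relaxation uses the constraints of~\cite{malioutov}:
\begin{equation}\label{eq:lp}
\min_{z\in[0,1]^{\cV}}\ \Phi(z)\quad\mathrm{s.t.}\quad (Mz)_i=0\ \text{if}\ y_i=0,\qquad (Mz)_i\geq1\ \text{if}\ y_i=1.
\end{equation}
A solution $z$ of~(\ref{eq:lp}) is rounded to the set $\{v:z_v>1/2\}$.

\subsection{Problem Statement}
Fix $\delta\in(0,1)$. Let $m_{TV}$ be the least $m$ with the following property. For every $\cG\in\mathbb G(n,d)$, there are a weight $\gamma$ and a random matrix with $m$ rows under which each fixed $\cI\in\cF_{K,k}$ is the unique minimizer of~(\ref{eq:ip}) with probability at least $1-\delta$. This is the criterion of~\cite[Theorem 2]{li}, except that the design is now free. Our goal is to determine $m_{TV}$.

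\section{Label-Based Pooling Design}
Our designs reveal a short label of each infected individual, and leave it to total variation to choose among individuals with the same label. Let $\ell$ map $\cV$ to a set of $\Lambda$ labels. In a \emph{block} with parameter $p$, each label joins each pool independently with probability $p$, and each individual joins the pools of its label. The outcomes of $\cS$ in the block then depend only on $\ell(\cS)$. When $\ell$ is the identity, we call it a \emph{Bernoulli block}. A design consists of several independent blocks.

The labels are built from a random hash function with the following properties.

\begin{lemma}\label{lem:hash}
Let $s\geq1$ be an integer, let $q=\lceil(Kd)^3n^{1/s}\rceil$, and let $g:\cV\to[q]$ be uniformly random. For every $K$-set $\cI$, the following statements hold with probability $1-O(1/K)$:
\begin{itemize}
\item[(i)] $g$ is injective on the set consisting of $\cI$ and its neighbors.
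\item[(ii)] No connected $s$-set disjoint from $\cI$ is mapped into $g(\cI)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) fails with probability at most $K^2(d+1)^2/q$. Each vertex lies in at most $(ed)^{s-1}$ connected $s$-sets~\cite{borgs}. Hence part (ii) fails with probability at most $n(ed)^s(K/q)^s\leq(e/(Kd)^2)^s$.
\end{proof}

We also need three estimates of a standard type (see~\cite{survey}).

\begin{lemma}\label{lem:block}
Blocks have the following properties.
\begin{itemize}
\item[(i)] Let $p=1-2^{-1/K}$. Let $\cX$ be a set of $K$ labels, and obtain $\cX'$ by removing $j$ of them and adding $i\leq j$ others. One pool has the same outcome on $\cX$ and $\cX'$ with probability at most $\min\{2^{-i/K},2^{-j/(2K)}\}$.
\item[(ii)] Let $p=1/(K+1)$, let $\cX$ be a set of at most $K$ labels, and use $\lceil2e(K+1)\log\Lambda\rceil$ pools. With probability at least $1-1/\Lambda$, every label $\lambda$ lies in a pool that contains no label of $\cX\setminus\{\lambda\}$.
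\item[(iii)] Let $1\leq j_0=o(K)$. There is a Bernoulli block of $o(K\log n)$ pools such that, for each $K$-set $\cI$, with high probability no $K$-set $\cS$ with $1\leq|\cS\setminus\cI|\leq j_0$ has the same outcomes as $\cI$.
\end{itemize}
\end{lemma}

\begin{proof}
In part (i), the probability equals $\frac12+2^{-i/K}(1-2^{j/K-1})$, which is non-increasing in both $i$ and $j$. Setting $j=i$ gives $2^{-i/K}$. Setting $i=0$ gives $(3-x^2)/2\leq1/x$, where $x=2^{j/(2K)}$.

In part (ii), each pool is suitable for $\lambda$ with probability at least $p(1-p)^K\geq1/(e(K+1))$. A union bound over $\lambda$ gives the claim.

For part (iii), take $p=1/(K+1)$ and $m=\lceil16eK\log K+6eK\log n/\log(K/j_0)\rceil$. A given member of $\cI$ is the only infected member of a pool with probability at least $1/(eK)$. By Chernoff's inequality, with probability at least $1-1/K$ every member of $\cI$ has at least $m/(2eK)$ such pools. Condition on columns of $\cI$ with this property. If $|\cS\setminus\cI|=j\leq j_0$, then the $j$ new members must meet at least $jm/(2eK)$ specified pools. This has probability at most $(j_0/K)^{jm/(2eK)}\leq n^{-3j}$, and there are at most $n^{2j}$ such sets $\cS$.
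\end{proof}

\section{Lower Bound for Arbitrary Pooling Designs}
We now state the main result. The graph and the distribution of the infected set are fixed first, and the bound then holds for all pooling matrices.

\begin{theorem}[Necessary Condition for Total Variation Decoding]\label{thm:lower}
Fix $r\in\{3,4\}$ and $\epsilon,\delta\in(0,1)$, and let $C=C(\epsilon,\delta)$ be sufficiently large. Assume~(\ref{eq:regime}),
\begin{equation}\label{eq:m}
K\leq m\leq\frac{1-\epsilon}{r}K\log_2 n,
\end{equation}
and either
\begin{equation}
\text{(a)}\quad d\geq C\,\frac{m}{K}\log^2m,\qquad\text{or}\qquad\text{(b)}\quad d\geq K^2m.
\end{equation}
Then, for all large $n$, there are a graph $\cG\in\mathbb G(n,d)$ and a distribution $\nu$ on $\cF_{K,1}$ with the following property. For every matrix $M$ with $m$ rows, with probability at least $1-\delta$ over $\cI\sim\nu$, some $\cS\neq\cI$ satisfies
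\begin{equation}\label{eq:competitor}
y(\cS)=y(\cI)\qquad\text{and}\qquad\Phi(\cS)\leq\Phi(\cI)-(r-3)\quad\text{for all }\gamma>0.
\end{equation}
In case (b), $\nu$ is the uniform distribution on $\cF_{K,1}$.
\end{theorem}

The graph contains many random $r$-cliques, and most infected vertices are leaves of the infection tree. The proof has three steps. First, for a fixed design, we show that nearly every collection of about $K/r$ vertex groups of size $r$ can exchange some groups for cliques without changing the outcomes or the degree sum. Second, we transfer this statement to groups formed from the leaves of $\cI$. Both steps fail with probability $e^{-\Omega(nd)}$ over the graph. Third, we take a union bound over designs, after discarding pools that are too large to be informative. The details are given in Appendices~\ref{app:containers} and~\ref{app:lower}.

For $r=3$, Theorem~\ref{thm:lower} shows that $\cI$ is not the unique minimizer of either~(\ref{eq:ip}) or~(\ref{eq:lp}). For $r=4$, it is not a minimizer, so no tie-breaking rule recovers it. Rounding does not recover it either.

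\begin{corollary}\label{cor:round}
If~(\ref{eq:competitor}) holds with $r=4$, then no minimizer of~(\ref{eq:lp}) is rounded to $\cI$.
\end{corollary}

\begin{proof}
Let $z$ be feasible with $\{v:z_v>1/2\}=\cI$. For small $\theta>0$, the vector $z'=z+\theta(\mathbf 1_{\cS}-\mathbf 1_{\cI})$ lies in $[0,1]^{\cV}$ and vanishes on negative pools. A pool with exactly one infected member meets $\cS$, so $(Mz')_i\geq(Mz)_i$. A pool with two or more has $(Mz)_i>1$. Thus $z'$ is feasible for small $\theta$. Since $z$ is larger on $\cI$ than elsewhere, $\Phi(z-\theta\mathbf 1_{\cI})=\Phi(z)-\theta\Phi(\cI)$ for small $\theta$. The triangle inequality gives $\Phi(z')\leq\Phi(z)-\theta(\Phi(\cI)-\Phi(\cS))<\Phi(z)$.
\end{proof}

\begin{remark}
By averaging, Theorem~\ref{thm:lower} applies to randomized designs, including the optimal transport design of~\cite{li} with any parameters. The same set $\cS$ works for all $\gamma$, so tuning $\gamma$ after seeing the outcomes does not help.
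\end{remark}

The next bound shows that the barrier is due to the decoder. It follows from a routine count of competing sets, in the spirit of~\cite{lau}.

\begin{proposition}\label{prop:free}
Under~(\ref{eq:regime}), there is a random design with $o(K\log n)$ tests such that, for all $\cG\in\mathbb G(n,d)$ and $\cI\in\cF_{K,k}$, with high probability no other member of $\cF_{K,k}$ has the same outcomes as $\cI$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:block}(iii) excludes the sets $\cS$ with $j=|\cS\setminus\cI|\leq\sqrt{kK}$. To specify any $\cS\in\cF_{K,k}$, list the $j$ removed vertices, then one vertex in each component of $\cS$ that avoids $\cI$, and then the other new vertices, each adjacent to an already known vertex of $\cS$. This gives at most $2n^k(K^2d)^j$ sets. Add a Bernoulli block with $p=1-2^{-1/K}$ and $\lceil\sqrt{kK}\log_2n+K\log_2(K^3d)\rceil$ pools. By Lemma~\ref{lem:block}(i), for each $j>\sqrt{kK}$ the expected number of these sets that agree with $\cI$ is at most $2K^{-j}$.
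\end{proof}

\section{Recovery Guarantees for Total Variation Decoding}
\subsection{Sufficient Condition on Arbitrary Graphs}
Both constants of Theorem~\ref{thm:lower} are attained by labels that are just long enough to exclude false connected sets of size $r$.

\begin{theorem}[Sufficient Condition for Total Variation Decoding]\label{thm:upper}
Assume~(\ref{eq:regime}), and let $\cG\in\mathbb G(n,d)$ and $\gamma>Kd$.
\begin{itemize}
\item[(i)] There is a random design with $(1/3+o(1))K\log_2n$ tests under which each $\cI\in\cF_{K,k}$ is, with high probability, the unique minimizer of~(\ref{eq:ip}).
\item[(ii)] There is a random design with $(1/4+o(1))K\log_2n$ tests under which each $\cI\in\cF_{K,1}$ is, with high probability, a minimizer of~(\ref{eq:ip}) and the only connected one.
\end{itemize}
\end{theorem}

\begin{proof}
Let $r=3$ in part (i) and $r=4$ in part (ii). Take $g$ from Lemma~\ref{lem:hash} with $s=r$, and condition on a choice of $g$ satisfying that lemma. Set $\ell(v)=(\deg v,g(v))$ and $\Lambda=(d+1)q$. The first block has $p=1-2^{-1/K}$ and
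\begin{equation}
\lceil K\log_2\Lambda\rceil+\lceil6K\log_2K\rceil=(1/r+o(1))K\log_2n
\end{equation}
pools. Apply the two bounds of Lemma~\ref{lem:block}(i) to these two batches of pools. The probability that another set of at most $K$ labels has the outcomes of $\ell(\cI)$ is at most
\begin{equation}
\sum_{j\geq1}\sum_{i=0}^{j}K^j\Lambda^i\cdot\Lambda^{-i}K^{-3j}=o(1).
\end{equation}
Assume that there is no such set.

Let $\cS\neq\cI$ be feasible with $\Phi(\cS)\leq\Phi(\cI)$. Since $\Phi(\cI)<\gamma(K+1)$, we have $|\cS|\leq K$, and hence $\ell(\cS)=\ell(\cI)$. Thus $\cS$ and $\cI$ have the same size and degree sum. Write $\cA=\cS\setminus\cI$ and $\cD=\cI\setminus\cS$, so that $|\cA|=|\cD|\geq1$. By Lemma~\ref{lem:hash}, no edge joins $\cA$ to $\cI$, and each component of $\cA$ has fewer than $r$ vertices.

Let $c$ be the number of components of $\cI$ contained in $\cD$. Root a spanning tree of each component of $\cI$, choosing the root outside $\cD$ whenever possible. The edges from vertices of $\cD$ to their parents show that $e(\cI)-e(\cI\setminus\cD)\geq|\cD|-c$. By~(\ref{eq:phi}),
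\begin{equation}\label{eq:diff}
0\geq\Phi(\cS)-\Phi(\cI)=2\left(e(\cI)-e(\cS)\right)\geq2\left(|\cD|-c-e(\cA)\right).
\end{equation}

For $r=3$, we have $e(\cA)\leq|\cD|/2$, so $|\cD|\leq2k$. A second block from Lemma~\ref{lem:block}(iii), with $j_0=2k$, excludes all such $\cS$. This proves part (i).

For $r=4$, select each vertex independently with probability $K^{-1/2}$. With high probability, between $1$ and $2\sqrt K$ infected vertices are selected. Add one pool consisting of all selected vertices. Also add a Bernoulli block on the selected vertices as in Lemma~\ref{lem:block}(ii), with $\Lambda=n$ and $\lceil2\sqrt K\rceil$ in place of $K$. These $O(\sqrt K\log n)$ pools place every healthy selected vertex in a negative pool with high probability. Every feasible set then meets $\cI$, so $c=0$. Since $e(\cA)\leq|\cD|$, equality holds in~(\ref{eq:diff}), and $\cI$ is a minimizer. Moreover, $\cS$ is disconnected, because no edge joins the non-empty sets $\cA$ and $\cS\cap\cI$. This proves part (ii).
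\end{proof}

\begin{corollary}[Sharp Threshold]\label{cor:sharp}
Assume~(\ref{eq:regime}) and $d\geq\log n\cdot\log^3(K\log n)$, which holds in particular if $d\geq\log^4n$. For every fixed $\delta\in(0,1)$,
\begin{equation}
m_{TV}=\left(\tfrac13+o(1)\right)K\log_2n.
\end{equation}
If $k=1$ and the decoder may choose among the minimizers of~(\ref{eq:ip}) by any rule, the threshold is $(\frac14+o(1))K\log_2n$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. For the lower bounds, apply Theorem~\ref{thm:lower}(a) with $m=\lfloor(1-\epsilon)K\log_2n/r\rfloor$ and with $(1-\delta)/2$ in place of $\delta$. A design with fewer rows can be padded with empty pools. Every random design then has success probability at most $(1-\delta)/2$ on average over $\nu$, and hence on some $\cI\in\cF_{K,1}\subseteq\cF_{K,k}$.
\end{proof}

\subsection{Convex Relaxation on Sparse Graphs}
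When degrees are small, a label can also describe the neighbors of a vertex. We use a hashed version of the adjacency labels of Kannan et al.~\cite{knr}. Any competing solution must then contain a copy of a spanning tree of an entire cluster. This resembles the role of graph covers in linear programming decoding~\cite{vontobel}. The following result does not require~(\ref{eq:regime}).

\begin{theorem}[Sufficient Condition for the Convex Relaxation]\label{thm:convex}
Suppose that $\cG\in\mathbb G(n,d)$ has an orientation with out-degrees at most $a\geq1$. Let $\gamma>a$, and let $s\geq1$ be an integer. There is a random design with
\begin{equation}
m=O\left(aK\left(\log(Kd)+\frac{\log n}{s}\right)\right)
\end{equation}
tests with the following property. For each $K$-set $\cI$ whose components all have at least $s$ vertices, $\mathbf 1_{\cI}$ is the unique minimizer of~(\ref{eq:lp}) with probability $1-O(1/K)$.
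\end{theorem}

\begin{proof}
Greedily choose a coloring $\chi$ with $d^2+1$ colors in which distinct vertices within distance two have different colors. Take $g$ from Lemma~\ref{lem:hash}, and set
\begin{equation}
\ell(v)=\left(\deg v,\ \chi(v),\ g(v),\ \{g(v'):v\to v'\}\right).
\end{equation}
Use the block of Lemma~\ref{lem:block}(ii) with $\Lambda=(d+1)(d^2+1)(q+1)^{a+1}$, which has the stated number of pools. Assume the conclusions of both lemmas, with $\cX=\ell(\cI)$. For $v\in\cI$, let $\cU_v$ be the set of vertices with label $\ell(v)$. These sets are disjoint, and $\cU_v\cap\cI=\{v\}$. Every feasible $z$ is supported on their union $\cU$ and satisfies $Z_v:=\sum_{u\in\cU_v}z_u\geq1$.

Consider an edge $u\to u'$ with $u\in\cU_v$ and $u'\in\cU_{v'}$. Since $\ell(u)=\ell(v)$, the vertex $v$ has an out-neighbor with hash value $g(u')=g(v')$. By Lemma~\ref{lem:hash}(i), this out-neighbor is $v'$. Moreover, the edges between $\cU_v$ and $\cU_{v'}$ form a matching, because each of the two sets has a single color. Let $o_v$ be the number of out-neighbors of $v$ in $\cI$. Then
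\begin{equation}\label{eq:dual}
\begin{aligned}
\Phi(z)&=\sum_u(\gamma+\deg u)z_u-2\sum_{u\to u'}\min\{z_u,z_{u'}\}\\
&\geq\sum_{v\in\cI}(\gamma+\deg v-2o_v)Z_v\ \geq\ \sum_{v\in\cI}(\gamma+\deg v-2o_v)=\Phi(\cI),
\end{aligned}
\end{equation}
where we used $\gamma+\deg v-2o_v\geq\gamma-a>0$.

Suppose that equality holds. Then $Z_v=1$ for all $v\in\cI$. For each edge $v\to v'$ inside $\cI$, the minima in~(\ref{eq:dual}) sum to one over the corresponding matching. Hence every vertex of $\operatorname{supp}(z)$ in one of $\cU_v$ and $\cU_{v'}$ has a neighbor in $\operatorname{supp}(z)$ in the other.

Assume that $z_u>0$ for some $u\in\cU_v\setminus\cI$. Following a spanning tree of the component of $v$, we obtain a connected subset of $\cU$ that contains $u$ and has at least $s$ vertices. It avoids $\cI$, since Lemma~\ref{lem:hash}(i) excludes edges between $\cU\setminus\cI$ and $\cI$. This contradicts Lemma~\ref{lem:hash}(ii). Therefore $z=\mathbf 1_{\cI}$.
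\end{proof}

\begin{remark}
Let $k=1$ and $\log n\leq K\leq(\log n)^{O(1)}$. Theorem~\ref{thm:convex}, with $a=d$ and $s=K$, gives $m_{TV}=o(K\log n)$ whenever $d=o(\log n/\log\log n)$. Corollary~\ref{cor:sharp} applies whenever $\log n\,(\log\log n)^4\leq d\leq n^{o(1)}$. In this range of $K$, the degree at which the barrier appears is therefore $\log n$, up to powers of $\log\log n$.
\end{remark}

\section{Conclusion}
We determined the worst-case cost of noiseless total variation decoding in the regime~(\ref{eq:regime}) with $d\geq\log^4n$. In units of $K\log_2n$, the guarantee of~\cite{li} is about $1.88$, testing without the graph costs $1$, total variation with the best design costs $1/3$, and unrestricted decoding costs $o(1)$. On graphs of bounded degree, a suitable design lets even the convex relaxation recover a single cluster from $O(K\log K+\log n)$ tests. The lower bound uses specially constructed random graphs, and says nothing about any particular empirical network. The exact constant for the convex relaxation, the case of polynomially large $K$, and noisy tests remain open.

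\appendices
\section{A Container Lemma for Exchanges}\label{app:containers}
Fix $\eta,\alpha\in(0,1/10)$. Let $\Omega$ be a finite set, and let $t,N\to\infty$ be integers with $t=N^{o(1)}$ and $t^2N=o(|\Omega|)$. Let $f$ be a function on the $t$-subsets of $\Omega$ that takes at most $N^{(1-2\eta)t}$ values.

For $\cH\subseteq\Omega$, call a $t$-set $\cX$ \emph{$\cH$-rigid} if no other $t$-subset of $\cH\cup\cX$ has the value $f(\cX)$. Call $\cH$ \emph{weak} if every $\cC\subseteq\Omega$ with $|\cC|\geq(1-2\alpha)|\Omega|$ contains at least $(e^{-24}|\Omega|)^t/t!$ sets that are $\cH$-rigid. Every subset of a weak set is weak.

In the application, $\cH$ is the set of cliques, and we must show that it is very unlikely to be weak. We begin with an encoding argument in the spirit of~\cite{alwz,parkpham}.

\begin{lemma}\label{lem:encode}
Let $|\cC|\geq(1-\alpha)|\Omega|$. For large $t$ and $N$, a uniformly random $N$-subset of $\cC$ is weak with probability at most $e^{-N/(2t^2)}$.
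\end{lemma}

\begin{proof}
Let $L=\lfloor N/t^3\rfloor$ and $s=Lt$, so that $N/(2t^2)\leq s\leq N/t^2$. We count pairs $(\cW,\sigma)$, where $\cW$ is an $N$-subset of $\cC$ and $\sigma$ is an $L\times t$ array of distinct elements of $\cC\setminus\cW$ whose rows are $\cW$-rigid. Since $N+s\leq\alpha|\Omega|$, choosing the rows one at a time shows that each weak $\cW$ occurs in at least $(e^{-24}|\Omega|)^s$ pairs.

Let $\overline{\cW}$ be the union of $\cW$ and the entries of $\sigma$. It has at most $\binom{|\cC|}{N}(|\Omega|/N)^s$ possible values. Given $\overline{\cW}$, we describe $\sigma$ to a receiver who starts with an empty array. While fewer than $\eta s$ entries are filled, we run the following phase.
\begin{enumerate}
\item Take the first row with fewer than $\eta t$ filled entries. Let $\cX$ be its true set of entries, and send $f(\cX)$.
\item The receiver finds the first $t$-set $\cX'\subseteq\overline{\cW}$, in a fixed order, that has this value and avoids the filled entries of the other rows. Such a set exists, since $\cX$ qualifies.
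\item If $\cX'\neq\cX$, then rigidity implies that $\cX'$ contains an unfilled entry of another row. Send this element of $\cX'$ and its position in the array, and return to step 2. If $\cX'=\cX$, send the order of the row and end the phase.
\end{enumerate}
After the last phase, send the remaining entries directly.

Each use of step 3 needs one bit to indicate the case. A message of the first kind has at most $2ts\leq2N/t$ possibilities and fills one entry. The first and last messages of a phase together fill more than $(1-\eta)t$ new entries. Since $t^2\leq N^{\eta}$, they have at most
\begin{equation}
2N^{(1-2\eta)t}\,t!\leq(2N/t)^{(1-\eta)t}
\end{equation}
possibilities. An entry sent directly has at most $2N$ possibilities. At least $\eta s$ entries are filled during phases. Hence a receiver who guesses each bit and each message uniformly at random outputs any given valid array with probability at least $(2N)^{-s}t^{\eta s}$. There are therefore at most $(2N)^st^{-\eta s}$ valid arrays for each $\overline{\cW}$.

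Comparing the two counts, the fraction of weak sets $\cW$ is at most $(2e^{24}t^{-\eta})^s\leq e^{-s}$.
\end{proof}

The rate $1/t^2$ in Lemma~\ref{lem:encode} is too small for graphs of polylogarithmic degree. We amplify it with the hard-core container algorithm of Campos and Samotij~\cite{campos}, whose short analysis we include.

\begin{lemma}\label{lem:container}
For large $t$ and $N$, there are at most $(|\Omega|+1)^{75t^2N}$ subsets of $\Omega$, each of size at most $(1-\alpha/2)|\Omega|$, such that every weak set is contained in one of them.
\end{lemma}

\begin{proof}
Let $p=4N/|\Omega|$ and $\zeta=1/(15t^2)$, and note that $(1-p)^{-|\Omega|}\leq e^{5N}$. Let $\cC_p$ contain each element of $\cC$ independently with probability $p$. If $|\cC|\geq(1-\alpha)|\Omega|$, then $|\cC_p|<N$ with probability at most $e^{-N/2}$. Since subsets of weak sets are weak, Lemma~\ref{lem:encode} gives
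\begin{equation}\label{eq:cp}
\PP(\cC_p\text{ is weak})\leq e^{-N/2}+e^{-N/(2t^2)}<e^{-5\zeta N}.
\end{equation}

Let $\cH$ be weak. Start from $\cR=\varnothing$ and $\cC=\Omega$. At each stage, let $\cW$ have the law of $\cC_p$ conditioned on $\cR\cup\cC_p$ being weak, and define
\begin{equation}
Z=\sum_{\cA\subseteq\cC:\ \cR\cup\cA\text{ is weak}}\left(\frac{p}{1-p}\right)^{|\cA|}.
\end{equation}
While some $\xi\in\cC$ satisfies $\PP(\xi\in\cW)<(1-\zeta)p$, remove the first such $\xi$ from $\cC$, and add it to $\cR$ if $\xi\in\cH$.

Throughout, $\cR\subseteq\cH\subseteq\cR\cup\cC$, so $Z\geq1$. Initially $Z\leq e^{5N}$, and $Z$ never increases. Adding $\xi$ to $\cR$ multiplies $Z$ by $\PP(\xi\in\cW)(1-p)/p<1-\zeta$. Thus $|\cR|\leq5N/\zeta=75t^2N$. The final $\cR$ determines the whole run, which gives the stated bound on the number of final sets $\cR\cup\cC$.

At termination, reveal $\cW$ one element of $\cC$ at a time. Let $p_\xi$ be the conditional probability that $\xi\in\cW$ given the past. Because subsets of weak sets are weak, $p_\xi\leq p$. By convexity, the relative entropy of $Bernoulli(p_\xi)$ with respect to $Bernoulli(p)$ is at most $(1-p_\xi/p)\log\frac1{1-p}$. The chain rule for the relative entropy of $\cW$ with respect to $\cC_p$ now gives
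\begin{equation}
-\log\PP(\cR\cup\cC_p\text{ is weak})\leq\sum_{\xi\in\cC}\left(1-\frac{\PP(\xi\in\cW)}{p}\right)\log\frac1{1-p}\leq5\zeta N.
\end{equation}
Thus~(\ref{eq:cp}) fails for $\cC$, so $|\cC|<(1-\alpha)|\Omega|$. Since $|\cR|=o(|\Omega|)$, the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Set $\eta=\epsilon/20$ and $\alpha=\frac12e^{-24/\eta}$. Choose a constant $\rho\in(0,1/20)$ with $2e\log(2/\rho)(3\rho)^\eta<1$. Define
\begin{equation}
D=\lfloor d/2\rfloor,\quad b=\lfloor\rho D\rfloor,\quad h=\lceil\eta K\rceil,\quad t=\lfloor(1-6\eta)K/r\rfloor,\quad t_0=\lceil\eta t\rceil,\quad t_1=t+2t_0.
\end{equation}
In both cases $d\to\infty$, so $b=\Theta(d)$. For large $n$, we have $t\geq K/6$ and $rt_1\leq(1-3\eta)K$. Let $n_0$ be the largest multiple of $rDh$ not exceeding $n/2$, and let $P=n_0b$. Implicit constants may depend on $\epsilon$ and $\delta$, but not on $C$.

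\subsection{The Graph}
The graph has a set $\cV_0$ of $n_0$ \emph{ordinary} vertices, together with $P/D$ \emph{hubs}.
\begin{itemize}
\item Take $b$ independent uniform partitions of $\cV_0$ into $r$-sets, called \emph{households}, and make each household a clique. Let $\Omega$ be the family of all $r$-subsets of $\cV_0$, and let $\cH\subseteq\Omega$ be the set of households.
\item Give each hub $D$ \emph{ports} and each ordinary vertex $b$ \emph{stubs}. Join the $P$ ports to the $P$ stubs by an independent uniform bijection $\omega$.
\item In case (a) only, divide the hubs into $h$ layers of equal size $n'$, each identified with $[n']$. Fix a $16$-regular graph on $[n']$ whose non-trivial eigenvalues have absolute value at most $8$. Such a graph exists for all large $n'$~\cite{friedman}. Join hubs in consecutive layers whenever their indices are adjacent in this graph.
\end{itemize}
Merging parallel edges gives $\cG$. It has at most $n$ vertices and maximum degree at most $\max\{rb,D+32\}\leq d$. A given $j$-subset of $\cV_0$, with $r\mid j$, is a union of parts of one partition with probability $\binom{n_0/r}{j/r}/\binom{n_0}{j}\leq\binom{n_0}{j}^{-1/2}$. Hence $\cG$ is disconnected with probability at most $\sum_{0<j<n_0}\binom{n_0}{j}^{1-b/2}=o(1)$.

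\subsection{The Infected Set}
We describe a random procedure that maps a tree with $K$ vertices into the graph, before parallel edges are merged, and outputs the image. One execution is called a \emph{run}. A run looks up at most $K$ pairs of $\omega$. Some of its ordinary leaves attached to hubs are \emph{marked}, and they are divided in a fixed order into $t_1$ \emph{groups} of size $r$.

In case (a), choose a path through the $h$ layers by a random walk from a uniform hub of the first layer. Attach one leaf, called a \emph{guard}, to each hub of the path. Distribute $K-2h$ further leaves as evenly as possible among these hubs, and mark the first $rt_1$ of them. The leaves at a hub use distinct uniformly random ports. Each hub has at most $1/\eta$ leaves.

In case (b), a \emph{pattern} is a tree on $[K]$ whose vertices are typed as ordinary or hub, with no two hubs adjacent. An \emph{embedding} maps its vertices to vertices of the same type, and its edges to edges joining the images. It need not be injective. A run is a uniformly random pair of a pattern and an embedding. Root each pattern at an ordinary vertex. There are $n_0$ choices for the root, $b$ for a hub child, $(r-1)b$ for an ordinary child of an ordinary vertex, and $D$ for a child of a hub. Thus the law of the pattern does not depend on the graph, and the embedding is generated by successive uniform choices. Mark the first $rt_1$ ordinary leaves that are children of hubs, if there are that many, and mark none otherwise.

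Call a run \emph{proper} if it has $rt_1$ marked leaves, its $K$ vertices have distinct images, and these images span no edges other than the $K-1$ tree edges, counted with multiplicity.

\begin{lemma}\label{lem:run}
The following statements hold.
\begin{itemize}
\item[(i)] For every realization of the graph and every set $\mathcal Q$ of ports, the expected number of marked leaves that use a port in $\mathcal Q$ is at most $2K|\mathcal Q|/P$.
\item[(ii)] With high probability over the graph, a run is proper with probability $1-o(1)$.
\item[(iii)] In case (a), for every realization of the graph and every $\mathcal T\subseteq\cV_0$, all guards avoid $\mathcal T$ with probability at most $\exp(-h|\mathcal T|/(4n_0))$.
\item[(iv)] In case (b), every $\mathcal B\subseteq\cF_{K,1}$ satisfies $\PP(\text{the run is proper})\,|\mathcal B|/|\cF_{K,1}|\leq\PP(\text{the output is in }\mathcal B)$.
\end{itemize}
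\end{lemma}

\begin{proof}
For part (i) in case (a), each leaf uses a uniform port of its layer. The expectation is therefore at most $(1/\eta)h|\mathcal Q|/P\leq2K|\mathcal Q|/P$. In case (b), regularity implies that a given leaf edge of a given pattern uses each of the $P$ ports in equally many embeddings.

For part (ii), we first count leaves in case (b). Let $j$ be the number of hubs of a pattern plus the number of its edges between ordinary vertices. The number of embeddings lies between $n_0D^{K-1}(\rho/2)^j$ and $n_0D^{K-1}(3\rho)^j$. There are at most $2^KK^{K-2}$ patterns. For $j_0=\lceil K/\log(2/\rho)\rceil\leq K/2$, the spanning trees of a complete bipartite graph give $j_0^{K-j_0-1}(K-j_0)^{j_0-1}\geq j_0^{K-2}$ patterns with $j=j_0$. Consequently,
\begin{equation}
\PP(j>\eta K)\leq\frac{2^KK^{K-2}(3\rho)^{\eta K}}{j_0^{K-2}(\rho/2)^{j_0}}\leq\frac2\rho\left(2e\log(2/\rho)(3\rho)^\eta\right)^K=o(1).
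\end{equation}
Exactly $j$ vertices have an ordinary parent. Every vertex other than these, their parents and the root is an ordinary leaf whose parent is a hub. If $j\leq\eta K$, there are at least $K-2j-1\geq rt_1$ such leaves.

In either case, now generate the graph along with the run, revealing all households and all pairs of $\omega$ at each visited vertex. This reveals $O(Kd)$ endpoints. Each newly revealed endpoint has been seen before, or lies on the path of case (a), with probability $O(Kd/n_0)$. In case (b), two steps use the same household or the same pair of $\omega$ with probability at most $K^2/b=o(1)$. If none of these events occurs, the image is an induced copy of the tree. A run is thus proper with probability $1-o(1)$ on average over the graph, and Markov's inequality gives part (ii).

For part (iii), let $E_i$ be the diagonal matrix recording, for each hub of layer $i$, the fraction of its ports that do not lead to $\mathcal T$. Let $1-\mu_i$ be the average diagonal entry, so that $\sum_i\mu_i=h|\mathcal T|/n_0$. The transition matrix of the walk can be written as $T=(J+R)/2$, where $J$ has all entries $1/n'$ and $\|R\|\leq1$ in operator norm. Hence
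\begin{equation}
\left\|E_i^{1/2}TE_{i+1}^{1/2}\right\|\leq\tfrac12\sqrt{(1-\mu_i)(1-\mu_{i+1})}+\tfrac12\leq1-\tfrac14(\mu_i+\mu_{i+1}).
\end{equation}
The required probability equals $\frac1{n'}\mathbf 1^\top E_1TE_2\cdots TE_h\mathbf 1$, which is at most the product of these norms over $i<h$.

For part (iv), each connected $K$-set is the output of at least $K!$ pairs of a pattern and an embedding, since we may number its vertices arbitrarily and choose a spanning tree. It is the output of at most $K!$ proper pairs, since a proper pair is determined by its vertex map. Applying these two facts to $\mathcal B$ and $\cF_{K,1}$, respectively, gives the claim.
\end{proof}

\subsection{A Fixed Design}
Fix subsets $\mathcal T_1,\ldots,\mathcal T_m$ of $\cV_0$ and a function $w:\cV_0\to\{0,\ldots,d\}$. For a $t$-set $\cX\subseteq\Omega$, let $f(\cX)$ record which sets $\mathcal T_i$ meet $\bigcup\cX$, together with the number $\sum_{\xi\in\cX}\sum_{v\in\xi}w(v)$. Set $N=\lfloor n_0^{1-\eta}\rfloor$. By~(\ref{eq:m}),
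\begin{equation}
(1-2\eta)t\log_2N\geq\frac{1-9\eta-o(1)}{r}K\log_2n\geq m+\log_2(Kd+1),
\end{equation}
so the assumptions of Appendix~\ref{app:containers} hold. Call a run \emph{stuck} if it is proper and every $t$ of its $t_1$ groups form an $\cH$-rigid set.

\begin{lemma}\label{lem:fixed}
There is $c=c(\epsilon,\delta)>0$ such that, for all large $n$ and every such $f$, with probability at least $1-e^{-cP}$ over the graph, a run is stuck with probability less than $\delta/2$.
\end{lemma}

\begin{proof}
We first show that $\cH$ is unlikely to be weak. Fix one of the sets in Lemma~\ref{lem:container}. Generate each partition by drawing uniform $r$-sets of unused vertices, and consider its first $\lfloor\alpha n_0/(4r^2)\rfloor$ draws. During these draws, at most an $\alpha/4$ fraction of $\Omega$ contains a used vertex. Each draw therefore falls outside the fixed set with conditional probability at least $\alpha/4$. Thus $\cH$ lies in that set with probability at most $e^{-c_1P}$, for a constant $c_1>0$. Lemma~\ref{lem:container} provides only $e^{o(n_0)}$ sets, so $\cH$ is weak with probability at most $e^{-c_1P/2}$.

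Now fix the partitions, and assume that $\cH$ is not weak. Then some $\cC\subseteq\Omega$ with $|\Omega\setminus\cC|\leq2\alpha|\Omega|$ contains fewer than $(e^{-24}|\Omega|)^t$ ordered $\cH$-rigid $t$-sets. Call $\omega$ \emph{bad} if a run is stuck with probability at least $\delta/2$. We bound the probability of this event by repeating the run, as in the moment method of~\cite{ik}.

Let $c_2=\eta\delta/48$, and perform $L=\lfloor c_2P/K\rfloor$ independent runs on the same graph. Call a run \emph{fresh} if at most $t_0$ of its marked leaves use a pair of $\omega$ looked up by an earlier run. Given $\omega$ and the earlier runs, Lemma~\ref{lem:run}(i) and Markov's inequality show that a run fails to be fresh with probability at most $2Kc_2/t_0\leq\delta/4$. Hence
\begin{equation}\label{eq:moment}
\PP(\text{all runs are stuck and fresh})\geq\PP(\omega\text{ is bad})\,(\delta/4)^L.
\end{equation}

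For an upper bound, reveal $\omega$ only as it is looked up. Fewer than $P/2$ pairs are ever revealed, so an unrevealed port leads to any given vertex with conditional probability at most $2/n_0$. Condition on the earlier runs. The probability that $j$ specified groups use only unrevealed ports and take specified values in $\Omega$ is at most
\begin{equation}
\left(r!\,(2/n_0)^r\right)^j\leq2^K|\Omega|^{-j}.
\end{equation}
A proper run never uses a pair twice. A stuck and fresh run therefore has at least $t+t_0$ groups that use only unrevealed ports. Either $t_0$ of them lie outside $\cC$, or $t$ of them form an $\cH$-rigid subset of $\cC$. The conditional probability that the run is stuck and fresh is thus at most
\begin{equation}
2^{t_1}2^K\left((2\alpha)^{t_0}+e^{-24t}\right)\leq4^K\cdot2e^{-4K}\leq e^{-K}.
\end{equation}
Combining this with~(\ref{eq:moment}) gives $\PP(\omega\text{ is bad})\leq(4e^{-K}/\delta)^L\leq e^{-c_2P/2}$ for large $n$. This proves the lemma.
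\end{proof}

\subsection{All Designs}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In case (a), call a subset of $\cV_0$ \emph{light} if it has at most $\tau n_0$ elements, where $\tau=8\log m/h$. Since $\tau\geq1/K$, there are at most $(eK)^{\tau n_0}$ light sets. In case (b), call every subset light. The logarithm of the number of choices of light sets $\mathcal T_1,\ldots,\mathcal T_m$ and of $w$ is at most
\begin{equation}
n_0\log(d+1)+\begin{cases}(16/\eta)\,n_0\,(m/K)\log^2m,&\text{in case (a)},\\ n_0m,&\text{in case (b)}.\end{cases}
\end{equation}
Since $P=\Theta(n_0d)$, this is at most $cP/2$ when $C$ and $n$ are large. By a union bound, we can fix a connected realization of the graph for which the conclusion of Lemma~\ref{lem:fixed} holds for all these choices, and for which a run is proper with probability $1-o(1)$.

Let $M$ be any matrix with $m$ rows. Let $\mathcal T_i$ be the intersection of pool $i$ with $\cV_0$ if this intersection is light. Otherwise, call the pool \emph{heavy} and set $\mathcal T_i=\varnothing$. Take $w(v)=\deg v$. By Lemma~\ref{lem:run}(iii), every heavy pool contains a guard, except with probability at most $m\cdot m^{-2}$. Hence, with probability at least $1-\delta/2-o(1)$, a run is proper, is not stuck, and has a guard in every heavy pool. Let $\cI$ be the output of such a run.

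There are then a set $\cX$ of $t$ groups and a different $t$-set $\cX'\subseteq\cH\cup\cX$ with $f(\cX')=f(\cX)$. Define
\begin{equation}
\cD=\bigcup(\cX\setminus\cX'),\qquad\cS=\left(\cI\setminus\bigcup\cX\right)\cup\bigcup\cX'=(\cI\setminus\cD)\cup\bigcup(\cX'\setminus\cX).
\end{equation}
Heavy pools are positive for both $\cI$ and $\cS$, since $\cS$ retains the guards. All other pools agree by the definition of $f$. Thus $y(\cS)=y(\cI)$.

Each vertex of $\cD$ has exactly one neighbor in $\cI$, namely a hub, and each member of $\cX'\setminus\cX$ is an $r$-clique. Since $\Phi$ is subadditive under unions, (\ref{eq:phi}) gives
\begin{equation}
\begin{aligned}
\Phi(\cS)&\leq\Phi(\cI)-\sum_{v\in\cD}(\gamma+\deg v-2)+\sum_{\xi\in\cX'\setminus\cX}\ \sum_{v\in\xi}(\gamma+\deg v-r+1)\\
&=\Phi(\cI)-(r-3)|\cD|.
\end{aligned}
\end{equation}
The equality holds because the two sums have equally many terms and, by the definition of $f$, equal total degree. Finally, $\cD\neq\varnothing$, and $\cS$ contains a clique whereas $\cI$ induces a tree. Thus $\cS\neq\cI$ and~(\ref{eq:competitor}) holds.

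In case (a), let $\nu$ be the law of the output conditioned on the run being proper. In case (b), let $\nu$ be uniform, and apply Lemma~\ref{lem:run}(iv) to the family of sets $\cI$ for which no such $\cS$ exists. In both cases, $\nu$ does not depend on $M$, and this family has $\nu$-probability at most $(\delta/2+o(1))/(1-o(1))\leq\delta$.
\end{proof}

\end{document}
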